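# Optimal Transport with Hidden Symmetry Groups in Sublinear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that an unknown finite group $G$ acts freely on an optimal transport problem, with $m$ source orbits and $n$ target orbits, and that the points arrive in arbitrary order. When different orbits have different distance patterns, Zhang et al. (2026) reduce the problem to size $m\times n$ in time $\tilde O(mn|G|^2)$, reading the whole cost matrix. We show, under the same assumptions and in every metric space, that the exponent $2$ can be lowered to $4/3+\delta$ for any $\delta>0$, with polynomial dependence on $m$ and $n$. Our randomized algorithm computes the reduced linear problem exactly. It also approximates the reduced entropic kernel to a prescribed relative error, for all regularization strengths at once. Identifying the orbits of all points requires $\Omega(|G|^2)$ entries, so the optimal transport cost is polynomially easier to compute than the orbit partition.

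## 1. Introduction

Discrete optimal transport (OT) seeks the cheapest coupling of two finitely supported distributions. Its two standard forms are linear OT (LOT) and entropy-regularized OT (EROT). For an unstructured cost matrix, an exact algorithm must read a constant fraction of the entries, since one small entry can change the optimum.

Symmetry shrinks the problem. Takeda et al. (2024) treated cyclic groups when the ordering of the points displays the action. Zhang et al. (2026) extended their reduction to an unknown group $G$ and arbitrary orderings. They sort every row and column to find the orbits, which takes $\tilde O(mn|G|^2)$ time, although the reduced problem has only $mn|G|$ coefficients. In their runtime breakdown, permuting and reconstructing take longer than solving. Colour refinement (Grohe et al., 2014; Zhu & Chen, 2026) gives exact reductions under weaker hypotheses, but it also reads the whole matrix. Beretta and Rubinstein (2024) read fewer entries, but they obtain an additive approximation, with an exponent that approaches $2$ as the error decreases.

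We show that the reduced problem can be computed while the orbits of almost all points remain unknown. Our contributions are as follows.

**Exact reduction in sublinear time.** Under the assumptions of Zhang et al., we compute the reduced LOT problem exactly in time $O((m+n)^{c}|G|^{4/3+\delta})$, where $c$ depends only on $\delta$ (Theorem 4.4). A simpler algorithm takes time $\tilde O(mn|G|^{3/2}\min(m,n)^{1/2})$ (Proposition 4.2).

**Entropic reduction at every regularization strength.** With a further factor $\eta^{-c}$ in the time, we obtain the reduced Gibbs kernel within a factor $e^{\pm\eta}$. The bound depends on neither the regularization strength nor the range of the costs.

**Separation from orbit identification.** Finding the orbit partition requires $\Omega(|G|^2)$ entries even for $m=n=2$ (Proposition 5.1). No method that begins by partitioning the points can therefore match our bound.

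The main tool is an algorithm that finds edges inside a vertex set to which membership queries are expensive. Fischer et al. (2002) solved a related problem on $N$ vertices with $O(\sqrt N)$ membership queries. We combine graph containers (Kleitman & Winston, 1982), used in property testing by Blais and Seth (2023), with a sampling version of the dichotomy between small dense sets and rapidly spreading walks (Lovász & Simonovits, 1990; Arora et al., 2015). The learning step is the online gradient method of Zinkevich (2003).

## 2. Preliminaries

### 2.1. ROT: Regularized Optimal Transport

Let $S$ and $T$ be finite subsets of a metric space, with probability vectors $p,q$ and distance matrix $C$. For convex $\phi$, ROT is the problem

$$\min_{P\ge0}\ \langle C,P\rangle+\sum_{i,j}\phi(P_{ij})\quad\text{s.t.}\quad P\mathbf 1=p,\quad P^\top\mathbf 1=q. \tag{1}$$

LOT is the case $\phi=0$. EROT is the case $\phi(x)=\lambda x(\log x-1)$ with $\lambda>0$.

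### 2.2. Group Actions and Cost Queries

An action of $G$ is *free* if no element other than the identity fixes a point. Every orbit then has $|G|$ points. The *pattern* of a point is the multiset of entries in its row or column of $C$.

Reading an entry, performing an arithmetic operation or comparison, and drawing a random number each take unit time. Put $N=|S|+|T|$. The notation $\tilde O$ hides powers of $\log N$, and *whp* means with probability $1-N^{-\omega(1)}$.

## 3. HS-ROT: ROT with Hidden Symmetry

### 3.1. Block Regularity of HS-ROT

We work under the two assumptions of Zhang et al. (2026).

**Assumption 3.1.** A finite group $G$ of isometries acts freely on $S$ and on $T$, and $p,q$ are constant on orbits.

**Assumption 3.2.** Within each domain, points in different orbits have different patterns.

The algorithm is given neither $G$ nor its order, and the points may be ordered arbitrarily. We call this problem HS-ROT. Write $g=|G|$. The orbits are $S_1,\dots,S_m$ and $T_1,\dots,T_n$, so $N=(m+n)g$. Let $\alpha_k$ be the mass of one point of $S_k$, and $\beta_l$ that of one point of $T_l$.

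For $x\in S_k$, $y\in T_l$ and $\gamma\in G$, we have $C(x,\gamma y)=C(\gamma^{-1}x,y)$. Hence all rows and columns of the block $S_k\times T_l$ contain the same multiset of entries. The *profile* of the block,

$$w_{kl}(\theta)=\#\{j\in T_l:C_{ij}\le\theta\},\qquad i\in S_k, \tag{2}$$

is therefore well defined. The entries at most $\theta$ form a $w_{kl}(\theta)$-regular bipartite graph on the block.

### 3.2. Profile-Reduced HS-ROT

Define

$$K_{kl}=\min\{\theta:w_{kl}(\theta)>0\},\qquad L_{kl}=\sum_{j\in T_l}e^{-C_{ij}/\lambda}=\frac1\lambda\int w_{kl}(\theta)e^{-\theta/\lambda}\,d\theta .$$

Let $B$ range over nonnegative $m\times n$ matrices with marginals $\alpha,\beta$. Zhang et al. (2026, equation (9) and Propositions 4.1–4.2), following Takeda et al. (2024), reduce (1) to these data. In primal form, their result is

$$\mathrm{LOT}=g\min_B\langle K,B\rangle,\qquad \mathrm{EROT}=g\lambda\min_B\sum_{k,l}B_{kl}\Big(\log\frac{B_{kl}}{L_{kl}}-1\Big). \tag{3}$$

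We call step functions $\tilde w_{kl}$ *$\eta$-profiles* if $e^{-\eta}w_{kl}\le\tilde w_{kl}\le e^\eta w_{kl}$ everywhere.

**Lemma 3.3.** *A family of $\eta$-profiles determines $K$ exactly. For every $\lambda>0$, it gives a matrix $\tilde L$ within an entrywise factor $e^{\pm\eta}$ of $L$. Replacing $L$ by $\tilde L$ in (3) changes the EROT value by at most $\lambda\eta$.*

*Proof.* The functions $\tilde w_{kl}$ and $w_{kl}$ have the same zeros, and $L_{kl}$ is a positive linear functional of $w_{kl}$. The last claim follows from $g\sum_{k,l} B_{kl}=1$. ∎

## 4. Fast Algorithms for HS-ROT

Our algorithms find one representative of each orbit, determine the orbits of a few selected points, and then solve (3).

### 4.1. Orbit Identification on Demand

To *label* a point is to determine its orbit.

**Lemma 4.1.** *In time $\tilde O(mng)$ one can whp find $m,n,g$ and a representative of every orbit. Afterwards, a row can be labelled in time $\tilde O(ng)$ and a column in time $\tilde O(mg)$.*

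The proof is in Appendix A.1.

**Remark.** If no cost value occurs in two different blocks, one entry suffices to label a point, and the reduction is easy. The difficulty comes from repeated values, which are common for Hamming and graph distances. Two patterns may then differ in a single entry.

### 4.2. A Sampling Algorithm for the Linear Case

If a block minimum occurs often in a row, a random column attains it. If it occurs rarely, a column attaining it is cheaper in that row than in a random sample of rows from the same orbit. Few columns pass this second test, as in the sampling arguments of Clarkson and Shor (1989). Appendix A.2 turns this observation into the following bound.

**Proposition 4.2.** *Given the output of Lemma 4.1, the matrix $K$ can be computed whp in expected time $\tilde O\big(mn\,g^{3/2}\min(m,n)^{1/2}\big)$.*

### 4.3. Finding Edges inside a Hidden Set

Regard the entries below a threshold as the edges of a graph $\Gamma$, and put $A=S_k\cup T_l$. An adjacency query costs $O(1)$, whereas a membership query to $A$ costs $\tilde O(N)$. The next theorem holds for arbitrary graphs.

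**Theorem 4.3.** *For every $\delta>0$ there are $\kappa\in(0,1/3)$ and a randomized algorithm with the following properties. Its input consists of an adjacency oracle for an $N$-vertex graph $\Gamma$, a membership oracle for a vertex set $A$, and a vertex $v\in A$.*

*(a) It runs in time $O(N^{4/3+\delta})$, makes $O(N^{1/3+\delta})$ membership queries, and reports only neighbours of $v$ in $A$.*

*(b) Suppose that the induced graph $\Gamma[A]$ has maximum degree at most $\log^2N$. Then, for all but at most $N^{1-\kappa}$ edges $vx$ of $\Gamma[A]$, the algorithm on input $v$ reports $x$ whp.*

The algorithm repeatedly halves the maximum degree. It estimates how many neighbours each vertex has in $A$ and discards the vertices that have many. Most vertices of $A$ survive and have few surviving neighbours, so the remaining vertices of high degree can be discarded too.

The estimates come from walks that start at a few queried vertices. These walks may concentrate in small sets. When they do, the algorithm sets those sets aside and later recurses into one that contains $v$. All computations use random samples of about $N^{2/3}$ vertices. Such samples resolve degrees down to about $N^{1/3}$, at which point all remaining neighbours of $v$ can be queried. The proof occupies Appendices A.3–A.5.

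### 4.4. Solution Reconstruction

The lifted solution is evaluated on demand, at the cost of labelling the points involved.

**Linear case.** Let $B^*$ solve the linear problem in (3). For $i\in S_k$ and $j\in T_l$, put

$$P_{ij}=\frac{B^*_{kl}}{w_{kl}(K_{kl})}\,\mathbf 1[C_{ij}=K_{kl}].$$

Block regularity shows that $P$ is feasible, and its cost is $g\langle K,B^*\rangle$. We can therefore test membership in the support of an optimal plan exactly, and evaluate its entries within $e^{\pm\eta}$. Optimal dual potentials of the reduced problem, extended to be constant on orbits, are exactly optimal for (1), because $K_{kl}\le C_{ij}$.

**Entropic case.** Let $(a_k\tilde L_{kl}b_l)$ be the scaling of $\tilde L$ with marginals $\alpha,\beta$. Summing over blocks shows that $P_{ij}=a_kb_le^{-C_{ij}/\lambda}$ has every marginal within $e^{\pm\eta}$ of its prescribed value.

### 4.5. Total Computational Complexity Analysis

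Random deletion of edges brings each block within the degree bound of Theorem 4.3. This yields our main result, proved in Appendix A.6.

**Theorem 4.4.** *For every $\delta>0$ there are a constant $c$ and a randomized algorithm with the following property. Given $\eta\in(0,1)$ and an instance satisfying Assumptions 3.1 and 3.2, with probability at least $1-1/N$ it computes $m,n,|G|,\alpha,\beta$ and $\eta$-profiles of all blocks in time*

$$O\Big(\Big(\frac{m+n}{\eta}\Big)^{c}\,|G|^{4/3+\delta}\Big).$$

*In particular, with $\eta=1/2$, it reduces LOT exactly to one $m\times n$ transport problem. For any $\lambda>0$, one $m\times n$ entropic problem gives the EROT value within $\lambda\eta$.*

When $m,n,1/\eta\le|G|^{o(1)}$, the time is $|G|^{4/3+\delta+o(1)}$. Both orbit sorting and colour refinement take $|G|^{2+o(1)}$ time in this regime.

## 5. A Lower Bound for Orbit Identification

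The following result, proved in Appendix A.7, shows that the lifted solution has to remain implicit.

**Proposition 5.1.** *There are HS-ROT instances with $m=n=2$ and $G=\mathbb Z_g$ on which any randomized algorithm needs $\Omega(g^2)$ entries to output the orbit partition with probability $2/3$. The same holds for listing the nonzero entries of an optimal LOT plan.*

## 6. Discussions

Several questions remain. (1) We do not prove that the exponent $4/3$ is optimal. (2) The constant $c$ grows rapidly as $\delta$ decreases, so Theorem 4.4 is an asymptotic result. Proposition 4.2 is better suited to implementation, and we report no experiments. (3) Our entropic reduction is approximate, and we leave the exact case open. (4) Freeness cannot simply be dropped. A constant matrix with one smaller entry has two orbits on each side, and detecting that entry requires reading a constant fraction of the matrix.

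## 7. Conclusion

A hidden symmetry can be exploited without recovering its orbit partition. When there are few orbits, the exact transport cost can be computed in time $|G|^{4/3+\delta}$, whereas the partition requires $\Omega(|G|^2)$ queries.

## A. Proofs and Examples

We assume throughout that $N$ is sufficiently large. Smaller instances are read in full.

### A.1. Proof of Lemma 4.1

Draw uniform rows, sort them, and keep one row of each pattern. When $k$ patterns have been seen, stop after $(k+1)\lceil\log^2N\rceil$ consecutive draws with no new pattern.

If $k<m$, a draw is new with probability $(m-k)/m\ge1/(k+1)$. Thus whp the procedure finds all $m$ patterns, and it uses $O(m\log^2N)$ draws. Do the same for the columns, and put $g=|S|/m$. To label a point, sort its row or column and search among the stored patterns. ∎

### A.2. Proof of Proposition 4.2

Assume $m\le n$, put $s=\lceil\sqrt{mg}\rceil$, and let $i_k$ represent $S_k$. By drawing and labelling random points, collect $s$ independent uniform points from every orbit. This takes expected time $\tilde O(smng)$.

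Flag column $j$ if, for some $k$, the entry $C_{i_kj}$ is strictly smaller than its entries in all $s$ sampled rows of $S_k$. Label the flagged columns. Estimate $K_{kl}$ by the least $C_{i_kj}$ over labelled $j\in T_l$. This estimate is never too small.

By block regularity, the expected number of columns of $T_l$ flagged on account of $k$ is

$$g\Pr[\xi_0<\min(\xi_1,\dots,\xi_s)]\le g/(s+1),$$

where the $\xi_a$ are independent uniform entries of the block. Labelling all flagged columns therefore takes expected time $\tilde O(m^2ng^2/s)$.

Let $\nu=w_{kl}(K_{kl})/g$. Some sampled column of $T_l$ attains the minimum in row $i_k$ with probability $1-(1-\nu)^s$. A fixed minimizing column is flagged with probability at least $(1-\nu)^s$. One of these numbers is at least $1/2$. Taking minima over $\lceil\log^2N\rceil$ repetitions proves the claim. ∎

### A.3. Sampled Walks

**Parameters.** We prove Theorem 4.3 with $8\delta$ in place of $\delta$, assuming $\delta<1/10$. Implied constants depend only on $\delta$. Put

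$$D=N^\delta,\qquad r=N^{-1/3},\qquad \Delta_0=N^{1/3}D^3,\qquad H=\lceil2/\delta\rceil .$$

Set $\kappa_{H+1}=\delta/2$. For $h=H,\dots,1$, choose an even integer $t_h\ge8/\kappa_{h+1}$ and set $\kappa_h=\kappa_{h+1}/(40t_h)$. Write $\varepsilon_h=N^{-\kappa_h}$.

In this section and the next, fix $h$ and put

$$t=t_h,\qquad \tau=\varepsilon_h^2,\qquad \sigma=\tau^{2t}=\varepsilon_{h+1}^{1/10},\qquad \Lambda=N^{2/t}\le\varepsilon_{h+1}^{-1/4},\qquad J=\lceil D\Lambda/\sigma^2\rceil .$$

These choices give

$$1/D\le\tau,\qquad \Lambda/D\le\sigma,\qquad J\log N=O\big(D\varepsilon_{h+1}^{-1/2}\big). \tag{4}$$

**Sampled operators.** A *state* is a triple $(U,F,\Delta)$, together with a size bound $u$. Here $|U|\le u\le N$, the graph $F$ is a subgraph of $\Gamma[U]$ with maximum degree at most $\Delta$, and $\Delta_0<\Delta\le u$.

Let $W$ be the adjacency matrix of $F$ divided by $\Delta$. It is symmetric and nonnegative, with row sums at most one. Vectors are indexed by $U$, products of vectors are pointwise, and norms use counting measure.

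A *$\pi$-sample* includes each vertex of $U$ independently with probability $\pi$. For an $r$-sample $R$, put

$$W_Rf=r^{-1}W(\mathbf 1_Rf),$$

so that $\mathbb EW_R=W$. For fixed $f\in[0,1]^U$, each coordinate of $W_Rf$ is a sum of independent terms in $[0,D^{-3}]$, with total mean at most one. Bernstein's inequality gives

$$\Pr\big[\|W_Rf-Wf\|_\infty>1/D\big]\le2Ne^{-D/3}. \tag{5}$$

**The walk.** Let $r=\pi_1\ge\dots\ge\pi_t=D/u$ be a geometric progression. Then $\pi_a/\pi_{a+1}\le\Lambda$. By successive thinning, draw nested sets $Z_1\supseteq\dots\supseteq Z_t$, where $Z_a$ is a $\pi_a$-sample. Independently draw $r$-samples $R_1,\dots,R_{t-1}$. Define

$$\zeta_a=\mathbf 1_{Z_a}/\pi_a,\qquad Q_1=W,\qquad Q_{a+1}=W_{R_a}Q_a,$$

$$y_a=Q_a\zeta_a\quad(a\le t),\qquad y_a'=Q_a\zeta_{a+1}\quad(a<t).$$

The *piece* $X$ of the walk is the set of vertices at which some $y_a$ or $y'_a$ exceeds $D$. Write $|F[X]|$ for the number of edges of $F$ inside $X$. Independence gives

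$$\mathbb E\,Q_t(f\zeta_t)=W^tf\qquad\text{for every fixed }f. \tag{6}$$

**Lemma A.1.** *Whp $|Z_t|\le2D$ and $|X|\le2^{t+2}u/D$. Moreover,*

$$\mathbb E\big\langle y_t,\mathbf 1[y_t>4^tD]\big\rangle=O\Big(\frac{\Lambda D}{\Delta}\,\mathbb E|F[X]|+\frac{\Lambda u}{D}\Big). \tag{7}$$

*Proof.* Since $\pi_au\ge D$, whp $|Z_a|\le2\pi_au$ for every $a$. By (5), whp $W_{R_a}\mathbf 1\le2$ for every $a$. Then

$$Q_a^\top\mathbf 1=W_{R_1}\cdots W_{R_{a-1}}W\mathbf 1\le2^{a-1}.$$

Thus $\|y_a\|_1,\|y'_a\|_1\le2^au$, and the size bounds follow.

All quantities in (7) are at most $N^{O(1)}$, so events of probability $N^{-\omega(1)}$ contribute $o(1)$ to expectations. Put

$$D_a=4^aD,\qquad b_a=\mathbb E\langle y_a,\mathbf 1[y_a>D_a]\rangle.$$

Since $y_1=W_{Z_1}\mathbf 1\le2$ whp, we have $b_1=o(1)$.

Fix $a<t$. Split $y'_a=f_1+f_2+f_3$ according to whether its value lies in $[0,D_a]$, $(D_a,\Lambda D_a]$ or $(\Lambda D_a,\infty)$. These vectors are independent of $R_a$, and $y_{a+1}=W_{R_a}y'_a$. Let

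$$I=\{y'_a>D_a\},\qquad I'=\{y_{a+1}>D_{a+1}\}.$$

Both sets lie in $X$. Whp $W_{R_a}f_1\le2D_a$, and hence

$$y_{a+1}\le2W_{R_a}f_2+2W_{R_a}f_3\quad\text{on }I'. \tag{8}$$

To bound the last term, note that $y'_a\le\Lambda y_a$ and $\mathbb E[y'_a\mid Z_a,Q_a]=y_a$. Therefore

$$\mathbb E\|W_{R_a}f_3\|_1\le\mathbb E\|f_3\|_1\le\mathbb E\langle y'_a,\mathbf 1[y_a>D_a]\rangle=b_a.$$

For the other term, use $f_2\le\Lambda D_a\mathbf 1_I$ and apply (5) to $\mathbf 1_I$. Whp,

$$\langle\mathbf 1_{I'},W_{R_a}f_2\rangle\le\Lambda D_a\Big(\frac{2|F[X]|}{\Delta}+\frac{|X|}{D}\Big).$$

Summing (8) over $I'$ and using the bound on $|X|$ gives

$$b_{a+1}\le2b_a+O\Big(\frac{\Lambda D}{\Delta}\mathbb E|F[X]|+\frac{\Lambda u}{D}\Big).$$

Since $t$ is constant, (7) follows. ∎

### A.4. Halving the Degree

**Lemma A.2.** *Suppose that $\Gamma[A]$ has maximum degree at most $\log^2N$. From a state $(U,F,\Delta)$, the round described below produces pieces $X_1,\dots,X_J\subseteq U$, a set $U'\subseteq U$, and a subgraph $F'$ of $F[U']$ with the following properties.*

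*(a) Whp every piece has at most $2^{t+2}u/D$ vertices, $F'$ has maximum degree at most $\Delta/2$, and the round makes at most $2JD$ membership queries.*

*(b) Every edge of $F[U']$ belongs to $F'$ or lies inside a piece.*

*(c) $\mathbb E|(A\cap U)\setminus U'|=O(\tau u)$.*

*Proof.* **Learning.** Put $F_1=F$, $z_1=0$ and $\mu=\sigma/D$. At step $j=1,\dots,J$, draw a fresh walk for the state $(U,F_j,\Delta)$. Let $W_j$ be its matrix and $X_j$ its piece. Define

$$e_j=z_j-\mathbf 1_A,\qquad f_j=\mathbf 1[y_t\le4^tD]\;Q_t(e_j\zeta_t).$$

Computing $f_j$ requires membership queries only on $Z_t$. Obtain $z_{j+1}$ by clipping each coordinate of $z_j-\mu f_j$ to $[0,1]$. Obtain $F_{j+1}$ by deleting from $F_j$ the edges inside $X_j$.

Since $|e_j|\le1$, we have $|Q_t(e_j\zeta_t)|\le y_t$. Conditionally on the earlier steps, (6) gives

$$\mathbb E\langle f_j,e_j\rangle\ge\langle e_j,W_j^te_j\rangle-\mathbb E\langle y_t,\mathbf 1[y_t>4^tD]\rangle,$$

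$$\mathbb E\|f_j\|_2^2\le4^tD\,\mathbb E\|y_t\|_1\le4^tDu.$$

Clipping does not increase the distance to $\mathbf 1_A$, so

$$\|e_{j+1}\|_2^2\le\|e_j\|_2^2-2\mu\langle f_j,e_j\rangle+\mu^2\|f_j\|_2^2 .$$

Each edge is deleted at most once, so $\sum_j|F_j[X_j]|\le\Delta u$. Summing over $j$ and applying (7) and (4), we get

$$\frac1J\sum_{j=1}^J\mathbb E\langle e_j,W_j^te_j\rangle=O\Big(\frac u{\mu J}+\mu Du+\frac{\Lambda Du}{J}+\frac{\Lambda u}{D}\Big)=O(\sigma u).$$

Choose $j$ uniformly from $\{1,\dots,J\}$, and from now on write $W,z,e$ for $W_j,z_j,e_j$. Since $t$ is even, Hölder's inequality in an eigenbasis of $W$ gives

$$\|We\|_2^2\le\langle e,W^te\rangle^{2/t}\|e\|_2^{2-4/t}.$$

Thus $\|We\|_1\le u(\langle e,W^te\rangle/u)^{1/t}$. By Jensen's inequality,

$$\mathbb E\|We\|_1=O(\sigma^{1/t}u)=O(\tau^2u). \tag{9}$$

**Filtering.** With fresh independent $r$-samples $R$ and $R'$, put

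$$Y=\{x\in U:W_Rz(x)\le3\tau\},\qquad U'=\{x\in Y:W_{R'}\mathbf 1_Y(x)\le1/4\},\qquad F'=F_j[U'].$$

Part (b) is immediate. By (5) and (4), whp both sampled vectors have error at most $\tau$ in every coordinate. We work on this event, whose complement contributes $N^{-\omega(1)}$ to (c). The degrees in $F'$ are at most $(1/4+\tau)\Delta\le\Delta/2$. Together with Lemma A.1, this proves (a).

Every $x\in A\cap U$ satisfies $W\mathbf 1_A(x)\le(\log^2N)/\Delta\le\tau$. If such an $x$ lies outside $Y$, then $Wz(x)>2\tau$, and so $We(x)>\tau$. There are at most $\|We\|_1/\tau$ such vertices.

Every $x\in(A\cap Y)\setminus U'$ satisfies $W\mathbf 1_Y(x)\ge1/8$. Since $Wz\le4\tau$ on $Y$, the number of these vertices is at most

$$8\langle\mathbf 1_A,W\mathbf 1_Y\rangle=8\langle W\mathbf 1_A,\mathbf 1_Y\rangle\le32\tau u+8\|We\|_1 .$$

Part (c) now follows from (9). ∎

### A.5. Proof of Theorem 4.3

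**One trial.** Sample each vertex of $\Gamma$ with probability $DN^{-2/3}$ and query the sampled vertices. Delete all neighbours of those that belong to $A$, and call the remaining set $U_1$. The *candidates* are the neighbours of $v$ in $U_1$. Stop if there are more than $DN^{2/3}$ candidates.

Put $u_1=N$ and $u_{h+1}=2^{t_h+2}u_h/D$. For $h=1,\dots,H$, perform the following *stage*.

1. Start from $(U_h,\Gamma[U_h],\Delta=u_h)$, with size bound $u_h$. While $\Delta>\Delta_0$, run a round of Lemma A.2 and pass to $(U',F',\Delta/2)$.
2. Query the candidates adjacent to $v$ in the final graph, and report those in $A$.
3. Choose $U_{h+1}$ uniformly among the pieces of this stage that contain $v$. Stop if there is none.

Whp $|U_h|\le u_h$ throughout. Since $u_{h+1}\le u_h/\sqrt D$, we have $u_H\le\Delta_0$, so stage $H$ has no rounds.

**Success within a stage.** Fix $U_1$. Call an ordered edge $(v,x)$ of $\Gamma[A\cap U_1]$ *eligible* if $v$ has at most $DN^{2/3}$ neighbours in $U_1$. Define $s_H=1$ and $s_h=\varepsilon_{h+1}s_{h+1}/4$.

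*Claim.* Let $U_h\subseteq U_1$ have at most $u_h$ vertices, and let $M$ be a matching of at least $\varepsilon_hu_h$ eligible edges inside $U_h$. For uniform $(v,x)\in M$, stages $h,\dots,H$ on input $v$ report $x$ with probability at least $s_h$.

This is clear for $h=H$. Let $h<H$, and assume the claim for $h+1$. Step 1 does not depend on $v$. It has at most $\log_2N$ rounds, each discarding $O(\varepsilon_h^2u_h)$ vertices of $A$ in expectation. With probability $1-o(1)$, Lemma A.2(a) holds in every round and at most $|M|/8$ vertices of $A$ are discarded. Fix such an outcome.

Let $\Theta\le J\log_2N$ be the number of pieces. By (4),

$$\Theta\,u_{h+1}\varepsilon_{h+1}=O\big(\varepsilon_{h+1}^{1/2}u_h\big)\le|M|/8. \tag{10}$$

Hence at most $|M|/8$ vertices belong to more than $1/\varepsilon_{h+1}$ pieces. Remove from $M$ the edges that meet one of these vertices or a discarded vertex.

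A remaining edge that belongs to the final graph is reported in step 2. By Lemma A.2(b), each other remaining edge can be assigned to a piece that contains it. Remove the edges assigned to pieces that receive fewer than $\varepsilon_{h+1}u_{h+1}$ edges. By (10), this removes at most $|M|/8$ more. At least half of $M$ is left.

For each assigned edge that is left, step 3 selects its piece with probability at least $\varepsilon_{h+1}$. Apply the induction hypothesis to the matching assigned to each such piece. The average success probability is at least $(1-o(1))\varepsilon_{h+1}s_{h+1}/2\ge s_h$. This proves the claim.

**Exceptional edges.** Whp every vertex with more than $N^{2/3}$ neighbours in $A$ is deleted when $U_1$ is formed. The vertices of $A$ then have at most $N^{5/3}$ neighbours in $U_1$ in total, counted with multiplicity. So at most $N/D$ of them have more than $DN^{2/3}$ such neighbours. Also, whp at most $2DN^{1/3}\log^2N$ vertices of $A$ are deleted. Both counts are $o(\varepsilon_1N)$.

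Call an edge of $\Gamma[A]$ *exceptional* if, for one of its orientations $(v,x)$, a trial on input $v$ reports $x$ with probability less than $1/D$. Put $\kappa=\kappa_1/2$, and suppose that more than $N^{1-\kappa}$ edges are exceptional. By the degree bound, they contain a matching of size at least $2\varepsilon_1N$. Give each of its edges an orientation as in the definition.

Whp at least half of this matching is eligible. By the claim, its average success probability is at least $(1-o(1))s_1/2$. But

$$s_1=4^{1-H}N^{-(\kappa_2+\dots+\kappa_H)}\ge4/D,$$

which is a contradiction. The algorithm runs $\lceil D^2\rceil$ independent trials. It misses a given nonexceptional edge with probability at most $e^{-D}$.

**Implementation.** The set $U_1$ and the candidates are computed explicitly, whp in time $O(DN^{4/3})$. Later vectors and sets are evaluated only where needed.

By (4), a trial defines $O(D^2)$ vectors, set indicators and samples. We do not count $\mathbf 1_A$ or $e_j$, which are evaluated only on the sets $Z_t$. Each vector or indicator of a piece or filtered set is either a pointwise function of earlier ones, or has the form

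$$x\longmapsto\sum_{x'\in R}\mathbf 1[xx'\in F]\,c_{x'}, \tag{11}$$

where $R$ is a sample of rate at most $r$. The *record* of a vertex is the list of its values under these functions.

The coefficient $c_{x'}$ is determined by the record of $x'$, together with one membership query when $R=Z_t$. A pair belongs to $F$ exactly when it belongs to $\Gamma$, both ends lie in the current vertex set, and none of a specified list of earlier pieces contains both ends. Given the two records so far, this can be tested in time $O(D^2)$.

To sample from $U$, we sample from all vertices, compute the records of those drawn, and keep the members of $U$. Whp each sample draws $O(N^{2/3})$ vertices. We maintain records only for drawn vertices, the candidates and $v$, extending them as new functions are defined.

There are $O(D^2N^{2/3})$ such vertices. By (11), a complete record costs $O(D^4N^{2/3})$ time. A trial therefore takes time $O(D^6N^{4/3})$. Its number of membership queries is

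$$O(DN^{1/3}+D^3+H\Delta_0)=O(D^3N^{1/3}).$$

All trials together use $O(D^8N^{4/3})$ time and $O(D^5N^{1/3})$ membership queries whp. We abort if either budget is exceeded. This gives (a) on every input, and adds only $N^{-\omega(1)}$ to the failure probability in (b). ∎

### A.6. Proof of Theorem 4.4

Apply Lemma 4.1, and read $\alpha,\beta$ at the representatives. Let $\kappa$ be given by Theorem 4.3 for $\delta/2$. If $(m+n)/\eta>N^{\kappa/2}$, label every point and compute the profiles exactly. This takes time $O(N^2\log N)=O(((m+n)/\eta)^{5/\kappa})$. We may therefore assume that $(m+n)/\eta\le N^{\kappa/2}$. Put $\xi=\eta/4$.

**One threshold.** Fix $k,l,\theta$, and write $w=w_{kl}(\theta)$ and $A=S_k\cup T_l$. For $\rho\in(0,1]$, form a bipartite graph $\Gamma$ on the rows and columns by retaining each pair with $C_{ij}\le\theta$ independently with probability $\rho$. Each coin is tossed when first needed and then stored.

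Draw $v$ uniformly from $S_k$ by rejection sampling, and run the algorithm of Theorem 4.3. Let $Z$ be the number of reported neighbours, capped at $\log^2N$. A membership query costs $\tilde O(N)$, so generating $Z$ whp takes time $\tilde O(N^{4/3+\delta/2})$.

Suppose that $\rho w\le2$. By (2), every degree in $\Gamma[A]$ is binomial with mean $\rho w$. Whp all these degrees are at most $\log^2N$. Each exceptional edge has exactly one end in $S_k$, so

$$\rho w\ \ge\ \mathbb EZ\ \ge\ \rho w-N^{1-\kappa}/g-N^{-\omega(1)}\ \ge\ \rho w-\xi/8 .$$

The last step uses $N^{1-\kappa}/g=(m+n)N^{-\kappa}\le\eta N^{-\kappa/2}$. By Hoeffding's inequality, the mean $\bar Z$ of $\lceil\xi^{-2}\log^6N\rceil$ independent copies is whp within $\xi/4$ of $\rho w$.

Start with $\rho=2^{-\lceil\log_2g\rceil}$. If $\bar Z\ge1/2$, return $\bar Z/\rho$. Otherwise double $\rho$, or return $0$ if $\rho=1$.

Initially $\rho w\le1$, and $\bar Z<1/2$ implies $\rho w<1$. Thus $\rho w\le2$ holds at every step. We return $0$ exactly when $w=0$. In the other case, $|\rho w/\bar Z-1|\le\xi/2$. The returned value $\hat w$ is therefore whp within a factor $e^{\pm\xi}$ of $w$.

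**All thresholds.** Let $\theta_1<\dots<\theta_\nu$ be the distinct entries of the representative row of $S_k$. These are the only possible jumps of $w_{kl}$. Put $\theta_0=-\infty$ and $\hat w_0=0$, and write $\hat w_a$ for the estimate at $\theta_a$.

Starting from $[0,\nu]$, bisect an index interval $[a,b]$ whenever $b-a>1$ and $\hat w_b>e^{3\xi}\hat w_a$. A bisection implies $w_{kl}(\theta_b)>e^\xi w_{kl}(\theta_a)$. The profile is nondecreasing with values in $\{0,\dots,g\}$, so each of the $O(\log N)$ levels has at most $1+\xi^{-1}\log g$ bisections.

For each final interval $[a,b]$, set $\tilde w_{kl}=\hat w_a$ on $[\theta_a,\theta_b)$. On this range,

$$e^{-\xi}\hat w_a\le w_{kl}\le e^{4\xi}\hat w_a.$$

Indeed, either $b=a+1$ and the profile is constant there, or $\hat w_b\le e^{3\xi}\hat w_a$. Setting $\tilde w_{kl}=g$ from $\theta_\nu$ onwards gives an $\eta$-profile.

The time for all blocks is $\tilde O(mn\,\eta^{-3}N^{4/3+\delta/2})$. Since $N=(m+n)g$, this has the stated form. Only polynomially many estimates are made, so whp all of them are correct. The remaining claims follow from Lemma 3.3. ∎

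### A.7. Proof of Proposition 5.1

Let $S$ and $T$ be disjoint copies of $\{1,2\}\times\mathbb Z_g$, with uniform measures. The distance between the two copies of $(k,a)$ is $1+k/3$. Within either domain, the distance between $(1,a)$ and $(2,b)$ is $1+((b-a)\bmod g)/g$. All other distances between distinct points equal $2$. This is a metric on $S\cup T$, since all nonzero distances lie in $[1,2]$.

An isometry that preserves the domains must preserve $k$, all differences $b-a$, and the pairing between the two copies. The symmetry group is therefore exactly $\mathbb Z_g$, and both assumptions hold. The unique optimal plan is supported on the $2g$ *cheap* entries of $C$, namely those smaller than $2$.

Order the rows and columns independently at random. The cheap entries then form a uniform permutation, independent of the assignment of rows to orbits. It suffices to consider a deterministic algorithm that makes $Q\le g^2/11$ distinct queries.

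Put $j=\lceil g/2\rceil$ and condition on the row assignment. The times of the first $j$ cheap answers determine their positions. The probability of receiving $j$ cheap answers is therefore at most

$$\binom Qj\frac{(2g-j)!}{(2g)!}\le\Big(\frac{eQ}{jg}\Big)^j\le2^{-j}.$$

If there are fewer than $j$ cheap answers, at least $g/2$ rows of each orbit remain unrevealed. Given the permutation and the answers, the unrevealed rows are divided uniformly between the orbits, subject to their sizes. The algorithm guesses this division with probability $o(1)$.

Finally, an algorithm that lists the optimal plan can read every cheap entry with $2g$ further queries, so it also needs $\Omega(g^2)$ queries. ∎
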